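\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath}
\title{Perturbations of Free Poisson Laws in Several Variables:\\ the Critical Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Cyc}{\operatorname{Cyc}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent {\bf #1 }}{\ \ \ $\square$\medskip}
\begin{document}
\maketitle

\begin{abstract}
We ask in which directions the joint $R$-transform of $n$ free variables with free Poisson laws can be moved both ways and remain the $R$-transform of bounded self-adjoint variables in a tracial space. The answer depends on a radius of convergence: a radius larger than one is sufficient, with an optimal bound on the size of the perturbation, and a radius at least one is necessary. For $n\geq 2$, we obtain failures of the Raikov theorem that no linear combination and no proper subfamily detects.
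\end{abstract}

By the theorems of Cram\'er and Raikov, the Gaussian and Poisson laws have only the obvious factors for classical convolution. Their free counterparts have many others, because their $R$-transforms can be perturbed. Bercovici and Voiculescu proved this for the semi-circle law in \cite{BV}. Benaych-Georges proved it in \cite{BG} for the free Poisson law with mean $\lambda<1$: one still has an $R$-transform after adding to $\lambda/(1-z)$ a sufficiently small real function which vanishes at infinity and is analytic for $|z-\frac1{1-\lambda}|>r$, where $r<\frac{\sqrt\lambda}{1-\lambda}$ is fixed.

Later work has gone in several directions. Chistyakov and G\"otze \cite{CG} and Williams \cite{W} showed that every law other than a Dirac mass has an indecomposable free factor. The superconvergence found in \cite{BV} was extended to all nondegenerate freely infinitely divisible limits in \cite{BWZ}. Perturbations given by signed L\'evy measures are studied in \cite{HMSU}, and the exact ranges of parameters for some rational $R$-transforms are given in \cite{M}. All these results concern a single variable.

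In this article we extend the theorem of \cite{BG} to any number of non-commuting variables and to all means, with an explicit and optimal constant. We also prove a converse for tracial laws, so that the possible directions of perturbation are characterized by a radius of convergence, except when this radius is exactly one. For a single variable, the converse says that the disk of radius $\sqrt\lambda/(1-\lambda)$ in \cite{BG} must contain all the singularities of the perturbation.

We first describe the $R$-transform in several variables. Fix $n\geq1$. For a word $w$ in the letters $1,\dots,n$, let $|w|$ be its length and $w^*$ the reversed word. A \emph{run} of $w$ is a maximal block of equal letters. We write $z_w=z_{w_1}\cdots z_{w_m}$, and likewise for other families of non-commuting variables. A formal series $F$ in $z_1,\dots,z_n$ is regarded as a linear form on the polynomials in self-adjoint indeterminates $x_1,\dots,x_n$, where $F(x_w)$ is the coefficient of $z_w$.

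Let $\mathcal S$ be the real vector space of series $f$ without constant term such that $f(p^*)=\overline{f(p)}$ for all $p$ and $|f(x_w)|\leq M^{|w|}$ for some $M$. We call $f$ \emph{cyclic} if $f(pq)=f(qp)$ for all $p,q$. The \emph{$R$-transform} of an $n$-tuple of self-adjoint elements of a $C^*$-probability space is the series whose coefficient of $z_w$ is the free cumulant indexed by $w$ (see \cite{NS}). It belongs to $\mathcal S$, it is additive for free tuples, and it is cyclic exactly when the joint law is a trace. Adding a real linear combination of the $z_i$ amounts to a translation. For $n=1$ this series is $zR_\mu(z)$, where $R_\mu$ is the function used in \cite{BG}.

Fix $\lambda_1,\dots,\lambda_n>0$ and put
\[
\zeta_i=\sqrt{\lambda_i}\,\frac{z_i}{1-z_i},\qquad \beta_i=\lambda_i^{-1/2},\qquad \beta=\max_i\beta_i .
\]
A \emph{free Poisson family} with means $\lambda_i$ consists of $n$ free variables having free Poisson laws with these means. Its $R$-transform is
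\[
P=\sum_i\frac{\lambda_iz_i}{1-z_i}=\sum_i\sqrt{\lambda_i}\,\zeta_i .
\]
Since $z_i=\beta_i\zeta_i/(1+\beta_i\zeta_i)$, every series has a unique expansion $F=\sum_wF[w]\,\zeta_w$. Its coefficients are exponentially bounded in one expansion if and only if they are in the other. Put
\[
\|F\|_m=\Big(\sum_{|w|=m}|F[w]|^2\Big)^{1/2},\qquad
\rad(f)=\sup_{\gamma\in\mathbb R^n}\ \liminf_{m\to\infty}\Big\|f-\sum_i\gamma_iz_i\Big\|_m^{-1/m}.
\]
We call $f\in\mathcal S$ \emph{admissible} if $P+\eps f$ is an $R$-transform for all real $\eps$ with $|\eps|$ small enough.

\begin{theorem}\label{main}
Let $n\geq1$, $\lambda_1,\dots,\lambda_n>0$ and $f\in\mathcal S$.

(i) If, for some $\rho\geq1$,
\begin{equation}\label{cond}
\sum_{m\geq1}(m-1+m\beta\rho)\,\rho^m\,\|f\|_m\leq\rho^2-1,
\end{equation}
then $P+f$ is an $R$-transform. In particular, $f$ is admissible if $\rad(f)>1$.

(ii) For each $\rho\geq1$, the right side of \eqref{cond} cannot be replaced by a larger number, even for cyclic series. Moreover, there is a cyclic series with $\rad(f)=1$ which is not admissible.

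(iii) If $f$ is cyclic and admissible, then $\rad(f)\geq1$.
\end{theorem}

We draw two consequences before proving the theorem. The first is the case $n=1$, and contains the theorem of \cite{BG}. Let $D_\lambda$ be the open disk of the Riemann sphere on which $\sqrt\lambda\,|z/(1-z)|<1$. For $\lambda<1$, it is the set $\{|z-\frac1{1-\lambda}|>\frac{\sqrt\lambda}{1-\lambda}\}\cup\{\infty\}$.

\begin{corollary}
Let $\lambda>0$.

(a) Let $(F_k)$ be analytic functions, real on the real axis, which tend uniformly to $0$ on a neighborhood of the closure of $D_\lambda$ in the sphere. For $k$ large enough, $\frac\lambda{1-z}+F_k(z)=R_\mu(z)$ for a compactly supported probability measure $\mu$ on $\mathbb R$.

(b) Let $F$ be analytic near $0$. If $\frac\lambda{1-z}+\eps F(z)$ is of this form for all real $\eps$ near $0$, then $F$ extends analytically to $D_\lambda$.
\end{corollary}

\begin{proof}
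The series to consider is $f=zF=\beta\zeta F/(1+\beta\zeta)$. In (a), when $\lambda\leq1$, we may assume after a translation that $F_k(\infty)=0$, which removes the pole at $\zeta=-1/\beta$. In all cases the functions $zF_k$ then tend uniformly to $0$ on a disk $|\zeta|\leq\rho'$ with $\rho'>1$. By Cauchy's estimates, \eqref{cond} holds for $k$ large if $1<\rho<\rho'$. Assertion (b) is (iii), since every series in one variable is cyclic.
\end{proof}

A tuple with $R$-transform $C$ is \emph{freely infinitely divisible} if $C/k$ is an $R$-transform for every integer $k\geq 1$. Translates of free Poisson families have this property.

\begin{corollary}\label{raikov}
Let $N\geq1$. Every free Poisson family has the law of $Y+Z$, where $Y$ and $Z$ are free $n$-tuples in a tracial $C^*$-probability space, neither of which is freely infinitely divisible, and where each of them shares with the free Poisson family with means $\lambda_i/2$:

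(a) all joint moments of order at most $N$;

(b) if $n\geq2$, the law of every real linear combination and the joint law of every proper subfamily.
\end{corollary}

\begin{proof}
Let $\Cyc$ be the linear map which replaces $z_w$ by the sum of its $|w|$ rotations. A rotation of a monomial of $\zeta_w$ starts either at the beginning of a factor $\zeta_i$ or inside one. Hence
\[
\Cyc\zeta_w=\sum_{w=uiv}\zeta_{ivu}(1+\beta_i\zeta_i).
\]
Take $Q=\zeta_1^N$ if $n=1$, and $Q=(\zeta_1\zeta_2-\zeta_2\zeta_1)(\zeta_1\cdots\zeta_n)^N$ otherwise. Then $f=\Cyc(Q^*Q)$ is a cyclic element of $\mathcal S$ and a polynomial in the $\zeta_i$. It is not zero: its part of lowest degree in $z$ has positive trace at positive definite matrices, chosen so that the first two do not commute if $n\geq 2$. By the theorem, applied with means $\lambda_i/2$, the series $P/2\pm\eps f$ are $R$-transforms for some $\eps>0$. Let $Y$ and $Z$ be free tuples with these transforms.

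The series $f$ has no term of degree less than $2N$, which gives (a). For $n\geq2$, it vanishes when one $z_i$ is set to $0$, and also when the $z_i$ commute. This gives (b), because the $R$-transform of a linear combination with coefficients $t_i$ is obtained by substituting $t_iz$ for $z_i$.

If $C/k$ is the $R$-transform of a law $\mu_k$ for all $k$, then $C(p^*p)=\lim k\mu_k(p^*p)\geq0$ for $p$ without constant term. Let $w$ be a longest word with $f[w]\neq0$, and $i$ its first letter. For $C=P/2\pm\eps f$, formula \eqref{prod} below gives $C(e_w^*e_w)=0$ and $C(e_i^*e_w)=\pm\eps\beta_if[w]\neq0$. This is incompatible with the Cauchy--Schwarz inequality.
\end{proof}

The proof of the theorem rests on a criterion for a series to be an $R$-transform, for which we need some notation. Put $e_\emptyset=1$ and $e_{i^m}=\beta_i^mx_i(x_i-1)^{m-1}$. For a general word $w$, let $e_w$ be the product of these polynomials over the runs of $w$. The binomial formula shows that $F(e_w)=F[w]$ for every series $F$. We have $e_w^*=e_{w^*}$ and
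\begin{equation}\label{prod}
e_{ui}\,e_{jv}=e_{uijv}+\delta_{ij}\beta_i\,e_{uiv}.
\end{equation}
We give the polynomials the norm $\|\cdot\|$ for which the $e_w$ are orthonormal, and let $\mathcal E_k\simeq(\mathbb C^n)^{\otimes k}$ be the span of the $e_w$ with $|w|=k$. By \eqref{prod}, multiplication has norm at most $1+\beta$ on each Hilbert space $\mathcal E_k\otimes\mathcal E_l$. For a series $F$, let $\|F\|$ be the $\ell^2$ norm of the $F[w]$, and let $F_{\leq m}=\sum_{|w|\leq m}F[w]\zeta_w$.

A \emph{kernel} is a sesquilinear form $K$ on the polynomials, antilinear in the first argument. We identify it with the series
\[
\sum_{u,v}K(x_u,x_v)\,\bar z_uz_v=\sum_{u,v}K(e_u,e_v)\,\bar\zeta_u\zeta_v,
\]
where the $\bar z_i$ form a second family of non-commuting variables, which commute with the $z_j$. Kernels are multiplied as series. If $K_{kl}:\mathcal E_l\to\mathcal E_k$ denote the blocks of the matrix $(K(e_u,e_v))$, then
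\[
(KL)_{kl}=\sum_{k',l'}K_{k'l'}\otimes L_{k-k',\,l-l'}.
\]
We call $K$ \emph{positive} if $K(p,p)\geq0$ for all $p$. A product of positive kernels is positive, because $KL$ is the pull-back of the form $K\otimes L$ by the map $x_w\mapsto\sum_{w=uv}x_u\otimes x_v$.

For $C\in\mathcal S$, define $H_C(p,q)=C(p^*q)$ when $p,q$ have no constant term, and $H_C(1,\cdot)=H_C(\cdot,1)=0$. By \eqref{prod},
\begin{equation}\label{blocks}
E:=H_P=\sum_i\bar\zeta_i\zeta_i,\qquad
\|(H_f)_{kl}\|_{\rm HS}\leq\|f\|_{k+l}+\beta\|f\|_{k+l-1},
\end{equation}
where HS stands for the Hilbert--Schmidt norm.

The next lemma is essentially known. The kernel in it is the Gram matrix of the free Appell polynomials of Anshelevich \cite{A}, and the operators in the proof are the transposes of the canonical variables of Voiculescu and Nica (see \cite{NS}).

\begin{lemma}\label{gram}
A series $C\in\mathcal S$ is an $R$-transform if and only if the kernel $\Gamma=(1-H_C)^{-1}$ is positive.
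\end{lemma}

\begin{proof}
Let $\mu$ be the unital linear form with free cumulants $C(x_w)$. Define operators on the polynomials by
\[
X_ix_v=x_{iv}+\sum_{v=v'v''}C(x_{iv'})\,x_{v''}.
\]
In the expansion of $X_w1$, read from the right, each letter is either stored or closes a block with the most recently stored letters. The constant terms thus correspond to the non-crossing partitions. Hence $\mu(p)$ is the constant term of $p(X)1$, which is $\Gamma(1,p(X)1)$.

The relation $\Gamma=1+H_C\Gamma$ gives
\[
\Gamma(x_u,X_ix_v)=\sum_{u=u'u'',\ v=v'v''}C(x_{u'}^*x_ix_{v'})\,\Gamma(x_{u''},x_{v''})=\Gamma(X_ix_u,x_v),
\]
where empty words are allowed. Therefore $\mu(p^*p)=\Gamma(p(X)1,p(X)1)$. The map $p\mapsto p(X)1$ is unitriangular, so $\mu$ is positive if and only if $\Gamma$ is.

Finally, $|\mu(x_w)|\leq(4M)^{|w|}$. If $\mu$ is positive, the sequence $m\mapsto\mu(p^*x_i^{2m}p)$ is log-convex and is $O((4M)^{2m})$. So $\mu(p^*x_i^2p)\leq(4M)^2\mu(p^*p)$, and the GNS construction gives bounded operators.
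\end{proof}

We now prove the three parts of the theorem. Writing a kernel as a geometric series of positive kernels, as we do for (i), is a familiar device in the theory of complete Pick kernels \cite{AM}.
\medskip

\begin{proof}[Proof of (i)]
The kernel $A=(1-\rho^{-2}E)^{-1}$ has a diagonal matrix with entries $\rho^{-2|w|}$. The kernel $B=A(H_{P+f}-\rho^{-2}E)$ is hermitian and vanishes when one of its arguments is $1$. On non-empty words, the matrix $(\rho^{|u|+|v|}B(e_u,e_v))$ equals
\[
(\rho^2-1)I+\sum_{k,l\geq1}\rho^{k+l}\bigoplus_{j\geq0}I_j\otimes(H_f)_{kl},
\]
where $I_j$ is the identity of $\mathcal E_j$. By \eqref{blocks}, the norm of the second term is at most the left side of \eqref{cond}. So $B$ is positive. Since $1-H_{P+f}=A^{-1}(1-B)$, the kernel $(1-H_{P+f})^{-1}=\sum_jB^jA$ is positive, and the lemma applies.

If $\rad(f)>1$, then after subtracting a suitable $\sum\gamma_iz_i$ the left side of \eqref{cond} is finite for some $\rho>1$. Hence \eqref{cond} holds for $\eps f$ when $|\eps|$ is small.
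\end{proof}

\begin{proof}[Proof of (ii)]
Choose $i$ with $\beta_i=\beta$, and drop this index. Let
\[
\phi(\zeta)=\sum_{k\geq1}4^{-k}(\zeta/\rho)^{2^k},\qquad \psi(\zeta)=(1+\sqrt\lambda/\zeta)\,\phi(\zeta).
\]
The derivative $\psi'$ is continuous on $|\zeta|\leq\rho$. By Hadamard's gap theorem \cite{R}, $\psi$ has no analytic extension across $-{\rm i}\rho$. Take
\[
f=-(1-\theta)\sqrt\lambda\,\zeta+\delta\phi(\zeta),\qquad 0<\theta<\rho^{-2},\quad 0<\delta\sup|\psi'|<\sqrt\lambda\,(\rho^{-2}-\theta).
\]
The left side of \eqref{cond} is $\rho^2(1-\theta)+O(\delta)$, which can be made arbitrarily close to $\rho^2-1$.

Suppose that $P+f$ is an $R$-transform, and let $F$ be the reciprocal Cauchy transform of the $i$-th variable. For small $\zeta$ we have $F(K(\zeta))=1/z=1+\sqrt\lambda/\zeta$, where
\[
K(\zeta)=\frac{1+\sqrt\lambda\,\zeta+f}{z}=1+\theta\lambda+\sqrt\lambda\Big(\frac1\zeta+\theta\zeta\Big)+\delta\psi(\zeta).
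\]
On $\{|\zeta|\leq\rho,\ \Im\zeta<0\}$ we have
\[
\frac{\Im K(\zeta)}{\Im\zeta}\leq\sqrt\lambda\,(\theta-\rho^{-2})+\delta\sup|\psi'|<0.
\]
So $K$ maps this half disk into the upper half plane, and the identity for $F\circ K$ holds throughout it. Differentiating and letting $\zeta\to-{\rm i}\rho$, we get $F'(K(-{\rm i}\rho))\neq0$. A local inverse of $F$ then extends $K$, and hence $\psi$, across $-{\rm i}\rho$. This is a contradiction.

For the last assertion, take $\rho=1$. The series $\eps f$ has the above form for every $0<\eps\leq1$, so $f$ is not admissible. Clearly $\rad(f)\geq1$, and equality holds by (i).
\end{proof}

For (iii), positivity for both signs of $\eps$ will give a bound on the operator norms of the blocks of $H_f$. This is enough for one variable. For several variables we need Hilbert--Schmidt norms. Steps 3 to 5 obtain them by showing that the blocks are close to matrices of small rank, for a norm built from $f$ itself.
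\medskip

\begin{proof}[Proof of (iii)]
After scaling $f$, we may assume that $P+\eps f$ is an $R$-transform for $|\eps|\leq1$. Put $h=H_f$ and $\Delta=(1-E)^{-1}$, whose matrix is the identity. By the lemma, the kernels
\[
\Gamma_\eps=(1-E-\eps h)^{-1}=\sum_{j\geq0}\eps^j\Gamma^{(j)},\qquad\Gamma^{(j)}=(\Delta h)^j\Delta,
\]
are positive for $|\eps|\leq1$.

In each estimate below, all degrees are at most a fixed multiple of an integer $k$. We write $A\lesssim B$ if, for every $\eta>0$, we have $A\leq c_\eta e^{\eta k}B$ with $c_\eta$ independent of the degrees, words and vectors involved. This notation absorbs factors that are polynomial in $k$, and we may always assume that $k$ is large.

\medskip\noindent\emph{Step 1. Operator norms.}
Let $g\geq1$ be such that $\|h_{k'k''}\|\lesssim g^{k'+k''}$. For each $g'>g$ there is $\eps_0>0$ with
\[
(g')^{-2}+\eps_0\sum_{k',k''}(g')^{-k'-k''}\|h_{k'k''}\|<1.
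\]
Summing a geometric series, we see that $\sum\eps_0^j(g')^{-k'-k''}\|\Gamma^{(j)}_{k'k''}\|$ is finite. Fix $c>0$ and an integer $j_0\geq0$. It follows that, for $|\eps|\leq e^{-ck}$, $\deg p\leq k'$ and $\deg q\leq k''$,
\begin{equation}\label{tail}
\Big|\sum_{j\geq j_0}\eps^j\Gamma^{(j)}(p,q)\Big|\lesssim|\eps|^{j_0}g^{k'+k''}\|p\|\,\|q\|.
\end{equation}

Suppose that $g>1$. Positivity at $\eps=\pm g^{-k}$, together with \eqref{tail} for $j_0=2$, gives $|\Gamma^{(1)}(p,p)|\lesssim g^k\|p\|^2$ when $\deg p\leq k$. The kernel $\Gamma^{(1)}$ is hermitian, and $h=(1-E)\Gamma^{(1)}(1-E)$. Multiplication by $E$ only tensors the blocks with an identity. Therefore
\begin{equation}\label{op}
\|h_{k'k''}\|\lesssim g^{\max(k',k'')}.
\end{equation}

\medskip\noindent\emph{Step 2. One variable.}
If $n=1$, then for $k,l\geq1$ the number $h_{kl}$ is the coefficient of $\zeta^{k+l}$ in $(1+\beta\zeta)f$. If these coefficients had exponential growth rate $g>1$, then \eqref{op} with $|k'-k''|\leq1$ would give $g\leq\sqrt g$. So $(1+\beta\zeta)f$ converges in the unit disk. If $\beta\leq1$, so does $f$. If $\beta>1$, subtracting a real multiple of $z=\beta\zeta/(1+\beta\zeta)$ from $f$ makes $(1+\beta\zeta)f$ vanish at $-1/\beta$, and then $f$ converges in the unit disk.

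For general $n$, apply this to each variable separately. After subtracting some $\sum\gamma_iz_i$, which does not change $h$, we have
\begin{equation}\label{marg}
\limsup_m|f[i^m]|^{1/m}\leq1\qquad(i=1,\dots,n).
\end{equation}
From now on $g=\limsup\|f\|_m^{1/m}$, which is finite. We assume that $g>1$ and seek a contradiction. By \eqref{blocks}, Step 1 applies with this $g$.

\medskip\noindent\emph{Step 3. A seminorm adapted to $f$.}
For a non-empty word $b$, put
\[
f_b=\sum_{a\neq\emptyset}f(e_be_a)\,\zeta_a=h(e_{b^*},\cdot).
\]
Let $\kappa=1/100$ and $\Lambda=2\max(n,g^2)$. A \emph{representation at level $k$} of a series $F$ is an identity
\[
F=F_0+\sum_{b\neq\emptyset,\ |ubv|\leq k}\xi(u,b,v)\,\zeta_uf_b\zeta_v
\]
which holds modulo terms of degree larger than $k$. Its \emph{cost} is
\[
g^{-2(1-\kappa)k}\|F_0\|^2+\sum g^{-|u|-|v|}\Lambda^{2|b|}|\xi(u,b,v)|^2.
\]
The \emph{type} of a term of the sum is $(|u|,|b|,|v|)$. Let $|F|_k^2$ be the least cost of a representation. Then $|\cdot|_k$ is a quotient Hilbert norm on the series modulo terms of degree larger than $k$. Let $|\cdot|_k^*$ be the dual norm on the polynomials of degree at most $k$. Taking $F_0=F_{\leq k}$ shows that
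\[
|F|_k\leq g^{-(1-\kappa)k}\|F_{\leq k}\|,\qquad \|p\|\leq g^{-(1-\kappa)k}|p|_k^*.
\]
Combining representations of series $F_{uv}$ gives, for $r+s\leq k$,
\begin{equation}\label{module}
\Big|\sum_{|u|=r,\ |v|=s}\zeta_uF_{uv}\zeta_v\Big|_k^2\leq g^{-r-s}\sum_{u,v}|F_{uv}|_{k-r-s}^2.
\end{equation}

In a representation of cost at most $1$, the coefficients of type $(r,j,s)$ have $\ell^2$ norm at most $g^{(r+s)/2}\Lambda^{-j}$. By \eqref{blocks}, the sum $F^{rjs}$ of the terms of this type satisfies
\begin{equation}\label{type}
\|F^{rjs}_{\leq m}\|\lesssim g^{(r+s)/2}\Lambda^{-j}g^{m-r-s+j}\leq g^{m-(r+j+s)/2}\qquad(m\leq k).
\end{equation}
This has two consequences. First,
\begin{equation}\label{compare}
\|F_{\leq k}\|\lesssim g^k|F|_k.
\end{equation}
Second, the terms with $r+j+s\geq2\kappa k$ can be moved into $F_0$. So every $F$ has a representation of cost $\lesssim|F|_k^2$ in which only types with $r+j+s<2\kappa k$ occur. We call such a representation \emph{short}.

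Let $U(k,l)$ and $N(k,l)$ be the operator norm and the Hilbert--Schmidt norm of the map $e_b\mapsto f_b$, from $\mathcal E_l$ to the series with the seminorm $|\cdot|_k$. By definition, $U(k,l)\leq\Lambda^l$ for $l\leq k$. By \eqref{module} and duality, if $|p|_k^*\leq1$, then
\begin{equation}\label{dual}
\Big(\sum_{|u|=r,\ |b|=j,\ |v|=s}|(\zeta_uf_b\zeta_v)(p)|^2\Big)^{1/2}\leq g^{-(r+s)/2}\,U(k-r-s,j).
\end{equation}

\medskip\noindent\emph{Step 4. The bound on $U$.}
We show that
\begin{equation}\label{U}
U(k,l)\lesssim1,\quad\text{and hence}\quad N(k,l)\lesssim n^{l/2},\qquad\text{for }l\leq k/4.
\end{equation}
Let $|p|_k^*\leq1$, and let $q$ be a unit vector of $\mathcal E_l$. Take $|\eps|=g^{-2k/3}$, with the sign for which $\eps\Gamma^{(1)}(p,p)\leq0$. By \eqref{tail},
\begin{gather*}
\Gamma_\eps(q,q)\lesssim1,\qquad
\Gamma_\eps(p,p)\lesssim\|p\|^2+\eps^2|\Gamma^{(2)}(p,p)|,\\
|\Gamma_\eps(q,p)-\eps\Gamma^{(1)}(q,p)|\lesssim\|p\|.
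\end{gather*}
Since $\|p\|\leq|\eps|$, the Cauchy--Schwarz inequality for $\Gamma_\eps$ yields
\begin{equation}\label{second}
|\Gamma^{(1)}(q,p)|\lesssim1+|\Gamma^{(2)}(p,p)|^{1/2}.
\end{equation}

The matrix of $\Gamma^{(2)}$ is the sum of the blocks
\[
I_r\otimes h_{k_1l_1}\otimes I_t\otimes h_{k_2l_2}\otimes I_s.
\]
Put $J=r+t+s$. Only the blocks with $J+k_1+k_2\leq k$ and $J+l_1+l_2\leq k$ contribute to $\Gamma^{(2)}(p,p)$. Say that a block is of the first kind if $J+k_1+l_2\leq k/5$, and of the second kind if $J+l_1+k_2\leq k/5$.

For a contributing block of neither kind, or of both kinds, each of the numbers $k_1+k_2$, $l_1+l_2$, $k_1+l_2$, $l_1+k_2$ is at most $9k/5$. By \eqref{op}, these blocks contribute $\lesssim g^{9k/5}\|p\|^2\leq1$.

The total contributions of the two kinds are complex conjugates, so we consider the first kind. Fix $r,t,s,k_1,l_2$ and sum over $l_1,k_2$. The result is
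\[
\sum(\zeta_uf_{b^*}\zeta_{wav})(p)\ \overline{(\zeta_{ubw}f_{a^*}\zeta_v)(p)},
\]
where $u,b,w,a,v$ run over the words of lengths $r,k_1,t,l_2,s$. By \eqref{dual}, its modulus is at most
\[
g^{-(J+l_2)/2}\,U(k-J-l_2,k_1)\ g^{-(J+k_1)/2}\,U(k-J-k_1,l_2)\leq V(k)^2,
\]
where $V(k)=\max\{g^{-j/2}U(k',j)\ ;\ k'\leq k,\ 1\leq j\leq k'/4\}$.

Thus \eqref{second} gives $|\Gamma^{(1)}(q,\cdot)|_k\lesssim1+V(k)$. Apply this bound at $(k,l)$, $(k-1,l-1)$ and $(k-2,l-2)$. With $h=(1-E)\Gamma^{(1)}(1-E)$ and \eqref{module}, we obtain
\[
U(k,l)\lesssim1+V(k)\qquad(l\leq k/4).
\]

Let $\alpha\geq0$ be the least number such that $U(k,l)\lesssim e^{\alpha k}$ for $l\leq k/4$. It exists because $U(k,l)\leq\Lambda^l$. Define $c\in\,]0,1[$ by $\Lambda^c=g^{1/2}$. Then $g^{-j/2}U(k',j)\leq U(k',j)^{1-c}$, so $V(k)\lesssim e^{(1-c)\alpha k}$. Hence $\alpha\leq(1-c)\alpha$. So $\alpha=0$, which proves \eqref{U}.

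\medskip\noindent\emph{Step 5. The bound on $N$.}
Call a number $G$ \emph{good} if there is $\delta\in\,]0,1/4]$ such that $N(k,l)\lesssim G^l$ for $l\leq\delta k$. We claim that $G_0=g^{1-\kappa/2}$ is good.

Fix $\sigma>0$ with $n^{5\sigma/2}\leq G_0$, and put $\theta=\max(1/2,g^{-\kappa/2})<1$. By \eqref{U}, $\Lambda/2$ is good. So it suffices to show that if $G\in[G_0,\Lambda/2]$ is good, then so is $\max(G_0,\theta^\sigma G)$.

Let $\delta$ be associated with $G$. Choose $\delta'\in\,]0,\delta/4]$ with $\Lambda^{2\delta'}\leq g^{1/3}$. Let $l\leq\delta'k$ and $d=\lceil\sigma l\rceil$. We shall find a space $W$ of series such that
\begin{equation}\label{W}
\dim W\lesssim n^{5d},\qquad\Big(\sum_{|b|=l}\operatorname{dist}(f_b,W)^2\Big)^{1/2}\lesssim1+G^l\theta^d,
\end{equation}
the distance being taken for $|\cdot|_k$. This is enough, since orthogonal projection on $W$ and \eqref{U} then give
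\[
N(k,l)\lesssim(\dim W)^{1/2}\,U(k,l)+1+G^l\theta^d\lesssim G_0^l+(\theta^\sigma G)^l.
\]

For a word $b$ of length $l$, consider the positions $m\in[d,l-d]$ at which $b_m\neq b_{m+1}$. At most $l\,n^{2d}$ words have fewer than two such positions, and we put their series $f_b$ in $W$. We cut each of the other words at the first and the last of these positions:
\[
b=w'b'w,\qquad e_b=e_{w'}e_{b'}e_w,\qquad d_1=|w|\geq d,\quad d_2=|w'|\geq d.
\]
There are at most $l^2$ pairs $(d_1,d_2)$, so we may treat each one separately. For each of them, at most $n^{2d}$ pairs $(w,w')$ occur. Put $l'=l-d_1-d_2$ and $k_+=k+d_1+d_2$.

Define $(T_{w,w'}F)(p)=F(e_w\,p\,e_{w'})$. Since $f$ is cyclic, $f_b$ and $T_{w,w'}f_{b'}$ differ only by a constant term. Since multiplication is bounded,
\begin{equation}\label{T}
\sum_{|w|=d_1,\ |w'|=d_2}\|(T_{w,w'}F)_{\leq m}\|^2\lesssim\|F_{\leq m+d_1+d_2}\|^2\qquad(m\leq k).
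\end{equation}
Choose short representations at level $k_+$ of the $f_{b'}$ with $|b'|=l'$. As $G$ is good, their total cost can be taken $\lesssim G^{2l'}$. Applying $T_{w,w'}$ gives identities valid up to degree $k$. We examine the parts of these identities in turn. The \emph{size} of a family of series indexed by $(w',b',w)$ will mean the $\ell^2$ norm of the family of their seminorms $|\cdot|_k$.

\smallskip
(a) \emph{The terms $F_0$.} By \eqref{T}, their images have size
\[
\lesssim g^{(1-\kappa)(d_1+d_2)}G^{l'}\leq G^l\theta^d.
\]

(b) \emph{The types with $r,j,s\leq d$.} We put the corresponding series $T_{w,w'}(\zeta_uf_a\zeta_v)$ in $W$, for the pairs $(w,w')$ that occur. Their number is at most $(d+1)^3n^{5d}$.

(c) \emph{A type $(r,j,s)$ with $\max(r,j,s)>d$.} Its coefficients $\xi_{b'}(u,a,v)$ have total $\ell^2$ norm
\[
\|\xi\|\lesssim g^{(r+s)/2}\Lambda^{-j}G^{l'}.
\]
Let $i$ be the last letter of $w$ and $i'$ the first letter of $w'$. By \eqref{prod}, in degrees at least $2$,
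\[
T_{w,w'}F=(1+\beta_i\zeta_i)\Big(\sum_yF[wyw']\,\zeta_y\Big)(1+\beta_{i'}\zeta_{i'}).
\]
Hence, in degrees larger than $k/2$, the series $T_{w,w'}(\zeta_uf_a\zeta_v)$ vanishes unless
\[
u=u_0u_1,\quad w=u_0w_1,\quad v=v_1v_0,\quad w'=w_1'v_0,
\]
with $|u_0|=\min(r,d_1)$ and $|v_0|=\min(s,d_2)$. In that case it agrees in these degrees with
\begin{equation}\label{shift}
A\,\zeta_{u_1}\,f_{a;w_1,w_1'}\,\zeta_{v_1}\,A',\qquad\text{where}\quad
f_{a;w_1,w_1'}=\sum_{y\neq\emptyset}f(e_{w_1'}e_ae_{w_1}e_y)\,\zeta_y.
\end{equation}
Here we have used cyclicity again. The factor $A$ is $1+\beta_i\zeta_i$ if $w_1$ is empty and $1$ otherwise, and $A'$ is defined in the same way from $i'$ and $w_1'$.

Put $m_0=|u_0|+|v_0|$ and $D=|w_1|+|w_1'|=d_1+d_2-m_0$. Since multiplication is bounded,
\[
\sum_{a,w_1,w_1'}|f_{a;w_1,w_1'}|_{k'}^2\lesssim\max_{j'\leq j+D}N(k',j')^2.
\]
Apply \eqref{module} to the outer factors in \eqref{shift}, and the Cauchy--Schwarz inequality to the sum over $a$. Then sum over $b',u_0,v_0,w_1,w_1'$. We find that the family obtained from the series \eqref{shift} has size
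\[
\lesssim g^{-(r+s-m_0)/2}\,\|\xi\|\max_{k/2\leq k'\leq k,\ j'\leq j+D}N(k',j').
\]
The range of $k'$ comes from the shortness of the representations, which also gives $j+D\leq2\kappa k_++l\leq k/8$.

The last maximum is $\lesssim(\Lambda/2)^jG^D$. Indeed, if $j+D\leq\delta k/2$, this holds because $G$ is good and $G\leq\Lambda/2$. Otherwise $j\geq l\geq D$, and \eqref{U} bounds the maximum by $n^j\leq(\Lambda/2)^j$. So the size is
\[
\lesssim G^l\,2^{-j}\,(g^{1/2}/G)^{m_0}\leq G^l\theta^{j+m_0}\leq G^l\theta^d.
\]

(d) \emph{The terms of low degree.} We have neglected the constant term of $T_{w,w'}f_{b'}$, and, in (c), the parts of degree at most $k/2$ of the true images and of the series \eqref{shift}. These three families have total $\ell^2$ norm $\lesssim\Lambda^{2l}g^{3k/5}$. For the constant terms $f[b]$, this follows from the definition of $g$. For the true images, it follows from \eqref{T} and \eqref{type}. For the series \eqref{shift}, it follows from the bound $\|\xi\|\,g^{k/2+j+l}$ given by \eqref{blocks}. Their size is therefore
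\[
\lesssim g^{-(1-\kappa)k}\Lambda^{2l}g^{3k/5}\leq1.
\]

This proves \eqref{W}, so $G_0$ is good. By \eqref{compare}, there is $\delta\in\,]0,1/4]$ such that
\begin{equation}\label{HS}
\Big(\sum_{|b|=l,\ |a|=k}|f(e_be_a)|^2\Big)^{1/2}\lesssim g^{k+l-\kappa l/2}\qquad(1\leq l\leq\delta k).
\end{equation}

\medskip\noindent\emph{Step 6. Conclusion.}
We bound $\|f\|_m$, with $m$ in the role of $k$. Call a word \emph{reduced} if its first and last letters differ. Constant words are covered by \eqref{marg}. Any other word that is not reduced has the form $i^rvi^s$, where $v$ is non-empty and neither begins nor ends with $i$. By cyclicity and \eqref{prod},
\[
f[i^rvi^s]=f[i^{r+s}v]+\beta_if[i^{r+s-1}v].
\]
So, up to a factor polynomial in $m$, it suffices to consider reduced words.

A word of length $m$ whose runs are all shorter than $\delta m/4$ can be cut between two runs as $ba$, with $\delta m/4\leq|b|\leq\delta m/2$. Then $f[ba]=f(e_be_a)$. By \eqref{HS}, the coefficients of these words have $\ell^2$ norm $\lesssim g^{m-\kappa\delta m/8}$.

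Any other reduced word can be rotated by whole runs, without changing its coefficient, into a word $i^rv$ with $r\geq\delta m/4$, where $v$ neither begins nor ends with $i$. For such $v$,
\[
\Gamma^{(0)}(e_{i^r},e_v)=0,\qquad\Gamma^{(1)}(e_{i^r},e_v)=f[i^rv].
\]
Let $q$ be a unit vector in the span of these $e_v$, with $|v|=m-r$, and let $\eps=g^{-r/2}$. The number $\Gamma_\eps(e_{i^r},e_{i^r})$ depends only on the $i$-th variable. By \eqref{marg}, estimate \eqref{tail} holds for this variable with $1$ in place of $g$, so this number is $\lesssim1$. Also $\Gamma_\eps(q,q)\lesssim g^{2(m-r)}$. The Cauchy--Schwarz inequality and \eqref{tail} give
\[
\eps\,|\Gamma^{(1)}(e_{i^r},q)|\lesssim g^{m-r}+\eps^2g^m=2g^{m-r}.
\]
So the coefficients $f[i^rv]$ have $\ell^2$ norm $\lesssim g^{m-r/2}\leq g^{m-\delta m/8}$.

Altogether $\|f\|_m\lesssim g^{(1-\kappa\delta/8)m}$, which contradicts the definition of $g$. Hence $g\leq1$, and so $\rad(f)\geq1$.
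\end{proof}

The proofs in \cite{BV} and \cite{BG} construct the perturbed Cauchy transform by inverting a conformal map. Lemma \ref{gram} replaces that construction, and this is why the number of variables does not appear in \eqref{cond}. Two cases are not settled here: we do not determine which series with $\rad(f)=1$ are admissible, and for $n\geq2$ we prove (iii) only for cyclic series.

\end{document}
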